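# The Price of Unknown Arrival Times in Flow Shop Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a flow shop with controllable service times whose arrival times are not known in advance. Each stage has its own convex nonincreasing service cost and may have a minimum service time. Each job also pays a common convex nondecreasing function $\phi$ of its system time. For identical jobs, we show that the worst-case loss against the full-information optimum is governed by the least $K$ with $\phi(2t)\le K\phi(t)$. If $K$ is finite, a controller that fixes all service times of a job on arrival, and allows no waiting between stages, costs at most $2K-1$ times the optimum. This holds for any number of stages and any arrival sequence. No factor below $K$ can be guaranteed over all flow shops, even with randomization and a look-ahead window of any fixed length. With buffers allowed, the upper bound extends to acyclic networks with parallel machines. For linear $\phi$, preemptive service, and job sizes in $[1,\rho]$ that are the same at every stage, the best guarantee is of order $1+\log\rho$.

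**Index Terms**—Competitive analysis, controllable processing times, flow shop, no-wait property, on-line control, speed scaling.

## I. INTRODUCTION

Identical jobs $C_1,\dots,C_N$ arrive at times $0\le a_1\le\dots\le a_N$ and visit $M$ stages in series. If job $C_i$ receives the service time $s_{i,j}$ at stage $j$, its departure times follow

$$x_{i,j}=\max(x_{i,j-1},x_{i-1,j})+s_{i,j},\qquad x_{i,0}=a_i,\quad x_{0,j}=-\infty. \tag{1}$$

Fast service is expensive, and so is a long stay in the system. The two effects are combined in the cost

$$J=\sum_{i=1}^N\sum_{j=1}^M\theta_j(s_{i,j})+\sum_{i=1}^N\phi(x_{i,M}-a_i). \tag{2}$$

Gokbayrak and Selvi [1] obtained a problem of this type as the higher level of a hybrid control problem, with constraints $s_{i,j}\ge S_j$. For known arrival times, they reduced it to a convex program and proved that optimally controlled jobs never wait between stages. Their solution often hurries a job for the benefit of jobs that have not yet arrived. We ask how much is lost when those arrivals cannot be foreseen.

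In the discrete-event control literature, the usual response to unknown arrivals is receding horizon control, as in Cassandras and Mookherjee [2] and Miao and Cassandras [3]. Gokbayrak [4] applied it to flow shops, evaluated the value of arrival information numerically, and observed that the no-wait property is lost under partial information.

The speed scaling literature gives worst-case guarantees, mainly for linear $\phi$. For one server, Albers and Fujiwara [5] proposed matching the power consumption to the number of jobs present. Rules of this kind are within a factor 3 [6], and in fact 2 [7], of the optimum for general power functions. Vaze and Nair [8], [9] treated identical jobs on identical servers in series. Their factor depends on the power function and equals 18 for quadratic power, and they identified unequal job sizes as an obstacle to their method. Khanna [10] recently obtained network-independent factors for Poisson arrivals and exponential work; these also depend on the power functions. For flow shops of batching machines with fixed processing times, Hertrich *et al.* [11] proved a tight deterministic factor of 2 for total system time.

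In this paper, we determine the best guarantee for (1), (2) to within a factor of two, for every convex nondecreasing $\phi$. Let $K$ be the least constant with $\phi(2t)\le K\phi(t)$. The best factor valid for all flow shops with convex nonincreasing service costs lies between $K$ and $2K-1$. In particular, it is finite if and only if $K$ is. For linear $\phi$ we obtain the factor 3, even when the stages have different costs and hard speed limits, and without changing speed during an operation. When the service cost of the benchmark may be weighted separately, $K$ is the exact threshold for the factor on its completion cost.

We also treat unequal jobs. For linear $\phi$, preemptive service, and stage-independent sizes in $[1,\rho]$, the best factor is of order $1+\log\rho$. The lower bound needs only two stages, in contrast with the constant factor for one server.

Our control rule adapts the balancing idea of [5]–[7]. As in [8], we compare the line with a single server and charge the transit time to the cost of an isolated job. The main new steps are a comparison inequality valid for nonlinear completion costs, a no-wait realization of the single-server solution on unequal stages, and the lower bound constructions.

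Section II states the model and introduces an aggregate stage. Section III contains the controllers and the lower bounds. Section IV applies the first controller to the example of [1], and Section V concludes.

## II. PROBLEM FORMULATION

Let $\mathcal C$ be the class of convex, nonincreasing, lower semicontinuous functions $f:\mathbb R\to[0,\infty]$ that are finite somewhere.

*Assumption 1:* For $j=1,\dots,M$, we have $\theta_j\in\mathcal C$ and $\theta_j(0)=\infty$.

*Assumption 2:* The function $\phi:[0,\infty)\to[0,\infty)$ is convex, nondecreasing, and not constant.

Both assumptions are in force throughout. A constraint $s_{i,j}\ge S_j$ is expressed by setting $\theta_j=\infty$ below $S_j$. The *doubling constant* $K$ is the least number such that

$$\phi(2t)\le K\phi(t)\quad\text{for all }t>0,$$

with $K=\infty$ if there is none. Since $\phi$ is unbounded and $\phi(2t)\ge2\phi(t)-\phi(0)$, we have $K\ge2$.

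A schedule obeying (1) is called *standard*. We compare our controllers with a larger class. In a *general* schedule, each job needs one unit of work at each stage, in the order of the stages. A stage serves one job at a time, but it may idle, preempt, reorder jobs, and vary its speed. At speed $v>0$, stage $j$ pays $P_j(v)=v\theta_j(1/v)$ per unit time. This is the speed scaling model with power functions $P_j$. By Jensen's inequality, doing $b$ units of work at stage $j$ in at most $\ell$ units of machine time costs at least

$$b\,\theta_j(\ell/b). \tag{3}$$

For a schedule $\pi$, let $\Theta(\pi)$ be its total service cost and $\Phi(\pi)$ its total completion cost. Let $J^*$ be the infimum of $\Theta(\pi)+\Phi(\pi)$ over general schedules.

*Definition 1:* A controller has *look-ahead* $T$ if its actions up to any time $t$ depend only on the arrivals up to time $t+T$. It knows the cost functions but not $N$. It is *causal* if $T=0$. It is *$R$-competitive* if its cost is at most $RJ^*$ for every arrival sequence. For a randomized controller, the expected cost is used.

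*Definition 2:* $R(\phi)$ is the infimum of the numbers $R$ such that every flow shop with identical jobs has an $R$-competitive causal controller.

### A. Aggregate Stage

Fix a parameter $\delta\in(0,1]$. Choose *nominal service times*

$$(\sigma_1,\dots,\sigma_M)\in\arg\min_{s\ge0}\Big\{\delta\,\phi\Big(\sum_j s_j\Big)+\sum_j\theta_j(s_j)\Big\}. \tag{4}$$

The objective is lower semicontinuous and coercive, so a minimizer exists. Every $\sigma_j$ is positive by Assumption 1. For $\delta=1$, these are the optimal service times of an isolated job. Put

$$L=\sum_j\sigma_j,\qquad G=\sum_j\theta_j(\sigma_j),$$

$$\gamma_j(h)=\theta_j(\min(h,\sigma_j))-\theta_j(\sigma_j),\qquad \Gamma(h)=\sum_j\gamma_j(h).$$

Thus $\Gamma(h)$ is the extra cost per job of producing one job every $h$ time units. Since $\gamma_j=(\theta_j-\theta_j(\sigma_j))^+$, the functions $\gamma_j$ and $\Gamma$ belong to $\mathcal C$, and $\gamma_j\le\theta_j$.

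We write $\Delta z_i=z_i-z_{i-1}$. For real sequences of equal finite length, we write $g\prec k$ if

$$\sum_i(u-g_i)^+\le\sum_i(u-k_i)^+\quad\text{for all }u\in\mathbb R.$$

This is a weak majorization order, and the first lemma is a standard property of it [12].

**Lemma 1:** If $g\prec k$, then $\sum_i f(g_i)\le\sum_i f(k_i)$ for every $f\in\mathcal C$.

*Proof:* The function $f$ is the supremum of a sequence of affine functions with nonpositive slopes. The maximum of zero and the first $n$ of them is a constant plus a nonnegative combination of functions $(u-\cdot)^+$. The inequality holds for this maximum. Let $n\to\infty$. ∎

The next lemma shows that any schedule pays at least the cost of some trajectory of the aggregate stage. Its first step is the classical taut string argument (see Veinott [13]).

**Lemma 2:** Fix a general schedule $\pi$, a set of jobs, and $b>0$. Let $w_{i,j}$ be the first time at which stage $j$ has done $ib$ units of work on these jobs. Suppose that $r_i\le w_{i,j}\le e_i$ for $i=1,\dots,n$ and all $j$. Then there are $z_i\in[r_i,e_i]$ with

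$$\sum_{i=2}^n b\,\Gamma(\Delta z_i/b)\le\Theta(\pi).$$

*Proof:* Let $z$ minimize $\sum_{i=2}^n\exp(-\Delta z_i)$ over the box $\prod_i[r_i,e_i]$. Put $k_i=\Delta z_i$ and $k_1=k_{n+1}=\infty$. The partial derivative in $z_i$ shows that $z_i=e_i$ if $k_i<k_{i+1}$, and $z_i=r_i$ if $k_i>k_{i+1}$.

Fix $u$, and let $p,\dots,q$ be a maximal run of consecutive indices with $k_i<u$. Then $z_{p-1}=r_{p-1}$ and $z_q=e_q$. Hence, for every $w$ in the box,

$$\sum_{i=p}^q(u-k_i)\le\sum_{i=p}^q(u-\Delta w_i)\le\sum_{i=p}^q(u-\Delta w_i)^+.$$

Summing over the runs gives $\Delta z\prec\Delta w$. By Lemma 1,

$$\sum_{i=2}^n b\,\gamma_j(\Delta z_i/b)\le\sum_{i=2}^n b\,\theta_j\big((w_{i,j}-w_{i-1,j})/b\big).$$

By (3), the right side is at most the service cost of stage $j$ under $\pi$. Sum over $j$. ∎

## III. CHARACTERISTICS OF CAUSAL CONTROL

### A. A Competitive No-Wait Controller

Define

$$\psi(t)=\delta\big[\phi(\max(t,L))-\phi(L)\big].$$

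Each job is promised a departure time $y_i$ on arrival. We set $y_1=a_1+L$ and, for $i\ge2$,

$$y_i=\min\{y\ge a_i+L:\ \Gamma(y-y_{i-1})\le\psi(y-a_i)\}. \tag{5}$$

The set in (5) is closed and contains all large $y$, so the minimum exists. Since $\Gamma(h)=\infty$ for $h\le0$, the sequence $y$ is increasing.

The following lemma states that no trajectory can stay far ahead of $y$ without paying for its lead.

**Lemma 3:** (Comparison inequality) Let $\Gamma\in\mathcal C$ vanish for large arguments. Let $L\ge0$, and let $\psi:\mathbb R\to[0,\infty)$ be continuous, nondecreasing, and zero on $(-\infty,L]$. Define $y$ by $y_1=a_1+L$ and (5). If $z_i\ge a_i$ for all $i$, then

$$\sum_{i=1}^N\psi(y_i-z_i)\le\sum_{i=2}^N\Gamma(\Delta z_i).$$

*Proof:* Put $d_i=y_i-z_i$, $h_i=\Delta y_i$, and $k_i=\Delta z_i$, so that $h_i-k_i=d_i-d_{i-1}$. Let $I=\{i:\psi(d_i)>0\}$. We may assume that $I$ is nonempty and that the right side is finite.

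If $i\in I$, then $y_i>a_i+L$. Hence $i\ge2$, and the inequality in (5) fails for all $y$ slightly below $y_i$. By monotonicity of $\Gamma$ and continuity of $\psi$,

$$\Gamma(h)\ge\psi(y_i-a_i)\ge\psi(d_i)\quad\text{for all }h<h_i. \tag{6}$$

Let $m$ be the first index at which $d_i$ is maximal. Then $m\in I$ and $k_m<h_m$, so (6) gives $\psi(d_m)\le\Gamma(k_m)<\infty$. On $[k_m,\infty)$, the function $\Gamma$ is continuous and decreases strictly until it reaches zero. Therefore, each $i\in I$ has a unique $g_i\ge k_m$ with

$$\Gamma(g_i)=\psi(d_i).$$

By (6), $h_i\le g_i$.

Fix $u$ and let $I_u=\{i\in I:g_i<u\}$. If $q\in I_u$ and $d_l\ge d_q$, then $l\in I_u$. Consequently, every maximal run $p,\dots,q$ of consecutive indices in $I_u$ has $p\ge2$ and $d_{p-1}<d_q$. On such a run,

$$\sum_{i=p}^qk_i=\sum_{i=p}^qh_i-(d_q-d_{p-1})\le\sum_{i=p}^qg_i.$$

It follows that

$$\sum_{i\in I}(u-g_i)^+=\sum_{i\in I_u}(u-g_i)\le\sum_{i\in I_u}(u-k_i)\le\sum_{i\in I}(u-k_i)^+.$$

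Thus $(g_i)_{i\in I}\prec(k_i)_{i\in I}$. Lemma 1 with $f=\Gamma$ completes the proof. ∎

It remains to make the actual line meet the promised times. We build the path of each job backward from the last stage.

**Algorithm 1:**

*Step 1:* (initialization) Solve (4), and set $x_{0,j}=-\infty$ for all $j$.

When job $C_i$ arrives, do the following.

*Step 2:* (departure time) Compute $y_i$ and set $x_{i,M}=y_i$.

*Step 3:* (backward pass) For $j=M,\dots,2$, set

$$x_{i,j-1}=\max(x_{i,j}-\sigma_j,\ x_{i-1,j}),\qquad s_{i,j}=x_{i,j}-x_{i,j-1}.$$

*Step 4:* (first stage) Set $s_{i,1}=x_{i,1}-\max(a_i,x_{i-1,1})$.

Each arrival requires one monotone scalar search and $O(M)$ further operations. The backward pass can only make the gaps between jobs more regular, as shown next.

**Lemma 4:** (No-wait realization) Algorithm 1 produces a standard schedule with $x_{i,j-1}\ge x_{i-1,j}$ for all $i$ and all $j\ge2$. Its service cost satisfies

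$$\sum_{i,j}\theta_j(s_{i,j})\le NG+\sum_{i=2}^N\Gamma(\Delta y_i)<\infty. \tag{7}$$

*Proof:* The no-wait inequalities and (1) follow from Steps 3 and 4. Let $g_{i,j}=x_{i,j}-x_{i-1,j}$, with $g_{1,j}=\infty$. For $j\ge2$, we have $s_{i,j}=\min(\sigma_j,g_{i,j})$. Moreover, $x_{i,1}\ge y_i-L+\sigma_1\ge a_i+\sigma_1$, so $s_{i,1}\ge\min(\sigma_1,g_{i,1})$. Hence, for every $j$,

$$\sum_{i=1}^N\theta_j(s_{i,j})\le N\theta_j(\sigma_j)+\sum_{i=2}^N\gamma_j(g_{i,j}). \tag{8}$$

For $i,j\ge2$,

$$g_{i,j-1}=g_{i,j}-s_{i,j}+s_{i-1,j}=\max(\sigma_j,g_{i,j})+s_{i-1,j}-\sigma_j.$$

The numbers $g_{i,j-1}$ and $\sigma_j$ therefore lie between $s_{i-1,j}$ and $\max(\sigma_j,g_{i,j})$, and they have the same sum as these endpoints. For $f=(u-\cdot)^+$, convexity gives

$$f(g_{i,j-1})\le f(\max(\sigma_j,g_{i,j}))+f(s_{i-1,j})-f(\sigma_j)=f(g_{i,j})+f(s_{i-1,j})-f(s_{i,j}).$$

Sum over $i=2,\dots,N$. The last two terms telescope to $f(\sigma_j)-f(s_{N,j})\le0$. Thus $(g_{i,j-1})_{i\ge2}\prec(g_{i,j})_{i\ge2}$.

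Since $g_{i,M}=\Delta y_i$, we obtain $(g_{i,j})_{i\ge2}\prec\Delta y$ for every $j$. Lemma 1 and (8) yield the first inequality in (7), and (5) yields finiteness. In particular, all service times are positive and satisfy their constraints. ∎

**Theorem 1:** Let the jobs be identical, $K<\infty$, and $0<\delta\le1$. For every flow shop, every arrival sequence, and every general schedule $\pi$, the cost of Algorithm 1 satisfies

$$J\le\big(K+\delta(K-1)\big)\Big(\Phi(\pi)+\frac{\Theta(\pi)}{\delta}\Big). \tag{9}$$

In particular, Algorithm 1 with $\delta=1$ is $(2K-1)$-competitive.

*Proof:* Put $X=\Phi(\pi)+\Theta(\pi)/\delta$. Suppose that a job receives machine time $\ell_j$ at stage $j$ under $\pi$. Its system time is at least $\sum_j\ell_j$, and by (3) its service cost is at least $\sum_j\theta_j(\ell_j)$. Hence (4) implies

$$N\big(\phi(L)+G/\delta\big)\le X. \tag{10}$$

Let $e_1\le\dots\le e_N$ be the departure times of $\pi$ in increasing order. If two jobs leave out of order, exchanging their departure times keeps both system times nonnegative. By convexity, it does not raise the completion cost. Therefore $\sum_i\phi(e_i-a_i)\le\Phi(\pi)$.

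Every stage finishes its $i$th unit of work at a time in $[a_i,e_i]$. Lemma 2 with $b=1$, followed by Lemma 3, provides $z_i\in[a_i,e_i]$ with

$$\sum_i\psi(y_i-z_i)\le\Theta(\pi).$$

For $t,t'\ge0$, convexity and the definition of $K$ give $\phi(t+t')\le\frac K2[\phi(t)+\phi(t')]$. Apply this to

$$y_i-a_i\le(e_i-a_i)+\max(y_i-z_i,L)$$

and sum over $i$ to obtain

$$\sum_i\phi(y_i-a_i)\le\frac K2\sum_i\Big[\phi(e_i-a_i)+\phi(L)+\frac{\psi(y_i-z_i)}\delta\Big]\le\frac K2\big[X+N\phi(L)\big]. \tag{11}$$

From (5) and (7),

$$J\le(1+\delta)\sum_i\phi(y_i-a_i)+N\big(G-\delta\phi(L)\big).$$

Let $A=(1+\delta)K/2$. Since $K\ge2$, we have $A-\delta\ge1\ge\delta$. Using (11) and then (10),

$$J\le AX+N\big[(A-\delta)\phi(L)+G\big]\le AX+(A-\delta)N\big[\phi(L)+G/\delta\big]\le(2A-\delta)X.$$

This is (9). ∎

### B. Necessity of the Doubling Constant

A planner who foresees a long stream of jobs can rush the first few to a bottleneck at the end of the line. The time gained benefits every later job. A controller that cannot tell whether the stream will continue cannot afford this expense, and its jobs stay almost twice as long.

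**Theorem 2:** Let $0\le\alpha<K\le\infty$, and let $\beta,T\ge0$ be finite. There is a flow shop with identical jobs that has the following property. For every randomized controller with look-ahead $T$, even one using general schedules, and every constant $B$, there are an arrival sequence and a standard schedule $\pi$ with

$$\mathbb E[J]>\alpha\Phi(\pi)+\beta\Theta(\pi)+B.$$

*Proof:* Choose $t>0$ with $\phi(2t)>\alpha\phi(t)$. Take $M\ge3$ large, and measure all times, including $T$, in units of $t/(M+1)$. By continuity, $M$ and $\eta\in(0,1)$ can be chosen so that

$$(1-\eta)\,\phi(2M-3)>\alpha\phi(M+1)+\beta M\eta. \tag{12}$$

Put $n_0=2M+\lceil T\rceil$ and $H=n_0(\alpha\phi(2M)+\beta M)$. Choose $\kappa\ge1$ with

$$\eta\Big(\frac{M-1}{M-2}\Big)^{\kappa}\ge\frac{H+1}{\eta}. \tag{13}$$

Let $\theta_j(s)=\eta s^{-\kappa}$ for $s\ge S_j$, where $S_j=1/M$ for $j<M$ and $S_M=1$.

A *stream of length $n$* consists of arrivals at times $(i-M)^+$, $i=1,\dots,n$, measured from its start. We use two standard schedules for a stream.

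- In the *slow* schedule, all service times are 1. Job $C_i$ departs at time $i+M-1$, so every system time is below $2M$. For $n=n_0$, we have $\alpha\Phi+\beta\Theta\le H$.
- In the *fast* schedule, the first $M$ jobs take time $1/M$ at each stage $j<M$, and all other service times are 1. For $j<M$, we have $x_{i,j}=(i+j-1)/M$ if $i\le M$, and $x_{i,j}=i-M+j$ if $i>M$. Thus $x_{i,M-1}\le i$, and by induction $x_{i,M}\le i+1$. Every system time is at most $M+1$, and $\Theta\le nM\eta+M^{\kappa+2}$.

For a contradiction, suppose that a controller always satisfies $\mathbb E[J]\le\alpha\Phi(\pi)+\beta\Theta(\pi)+B$. Present it with $\nu\ge\max(B,1)$ streams of length $n_0$, started $2n_0$ time units apart. Their slow schedules do not overlap, so $\mathbb E[J]\le\nu(H+1)$. Hence, for some stream, the expected service cost paid during its first $M$ time units is at most $H+1$.

Delete all later streams, and extend this stream to length $n\ge\max(n_0,M^2)$. Take its start as the time origin. The two inputs agree up to time $M+T$, so the controller acts in the same way up to time $M$.

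If a job of this stream reaches the last stage by time $M-2$, one of its first $M-1$ operations takes at most $(M-2)/(M-1)$ time units. By (3), (13), and Markov's inequality, this has probability at most $\eta$.

Otherwise, the $i$th departure from the stream occurs no earlier than $M-2+i$. The mean system time in the stream is then at least

$$M-2+\frac1n\sum_{i=1}^n\min(i,M)\ge2M-3.$$

By Jensen's inequality, $\mathbb E[J]\ge(1-\eta)n\phi(2M-3)$.

Let $\pi$ be slow on the earlier streams and fast on the extended one. The assumed guarantee gives

$$\mathbb E[J]\le n\big(\alpha\phi(M+1)+\beta M\eta\big)+\nu H+\beta M^{\kappa+2}+B.$$

For large $n$, this contradicts (12). ∎

The service costs in this construction are smooth, decreasing, and strictly convex on their domains, as required in [1].

**Corollary 1:** For every $\phi$ satisfying Assumption 2,

$$K\le R(\phi)\le2K-1.$$

Moreover, $K$ is the infimum of the numbers $\alpha\ge0$ for which, with some finite $\beta\ge0$, every flow shop with identical jobs has a causal controller guaranteeing $J\le\alpha\Phi(\pi)+\beta\Theta(\pi)$ for all arrival sequences and all $\pi$.

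*Proof:* For the first claim, use Theorem 1 with $\delta=1$ and Theorem 2 with $\beta=\alpha$. For the second, use Theorem 2 and let $\delta\to0$ in Theorem 1. ∎

For $\phi(t)=t^p$ with $p\ge1$, we get $2^p\le R(\phi)\le2^{p+1}-1$. For a tardiness cost $(t-D)^+$ with $D>0$, or for an exponential cost, $K$ is infinite. In those cases, no receding horizon controller with a fixed window has a guarantee valid for all flow shops.

### C. Networks with Parallel Machines

Let the stages now be the vertices of a directed acyclic graph, and let stage $j$ have $m_j$ identical machines. A job needs one operation at every stage. That operation may start once the job has completed all predecessor stages, and it uses at most one machine at a time. The job departs when all its operations are complete. Waiting between stages is allowed.

**Theorem 3:** For identical jobs, $K<\infty$, and $0<\delta\le1$, every such network has a causal nonpreemptive controller satisfying (9).

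*Proof:* In (4), replace $\sum_js_j$ by the longest path length with vertex weights $s_j$. Let $\Lambda_j$ be the length, with weights $\sigma$, of a longest path ending at and including $j$. Put $L=\max_j\Lambda_j$ and $\Gamma(h)=\sum_j\gamma_j(m_jh)$. Define $y$ as before, with $y_i=-\infty$ for $i\le0$.

At stage $j$, assign job $C_i$ to machine $i \bmod m_j$. Give it the service time $s_{i,j}=\min(\sigma_j,y_i-y_{i-m_j})$, and let the operation end at $y_i-L+\Lambda_j$. Since $s_{i,j}\le\sigma_j$, the arrival and precedence constraints hold. Since $s_{i,j}\le y_i-y_{i-m_j}$, operations on one machine do not overlap. The job departs at $y_i$.

The cost of this operation above $\theta_j(\sigma_j)$ is zero for $i\le m_j$. For $i>m_j$, by convexity, it is

$$\gamma_j(y_i-y_{i-m_j})\le\frac1{m_j}\sum_{l=i-m_j+1}^{i}\gamma_j(m_j\Delta y_l).$$

Summation gives (7).

Lemma 2 holds for the new $\Gamma$, because stage $j$ has at most $m_j(w_{i,j}-w_{i-1,j})$ units of machine time between $w_{i-1,j}$ and $w_{i,j}$. Inequality (10) holds because the system time of a job is at least the longest path weighted by its machine times. The proof of Theorem 1 now applies unchanged. ∎

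### D. Jobs of Unequal Sizes

We return to the serial line and take $\phi(t)=t$ and $\delta=1$. Job $C_i$ now needs $p_i\in[1,\rho]$ units of work at each stage. The bound $\rho$ is known, and $p_i$ is revealed on arrival. Controllers may use general schedules. With $W=\sum_ip_i$, (3) and (4) give

$$(L+G)W\le J^*. \tag{14}$$

We combine Lemmas 2 and 3 with size classes, as in Leonardi and Raz [14], and with stage-by-stage delay bounds of the kind used in network calculus [15]. A job is in class $k$ if $2^{k-1}<p_i\le2^k$. There are $Q=1+\lceil\log_2\rho\rceil$ classes. Put $\Lambda_j=\sigma_1+\dots+\sigma_j$ and $\Lambda_0=0$.

**Algorithm 2:** Steps 1 and 2 are run separately for each class $k$, with $b=2^k$.

*Step 1:* (aggregate stage) Let $V_0(t)$ be the total size of the jobs of classes at most $k$ that have arrived by time $t$. Let $r_m$ be the first time, if any, with $V_0(t)\ge mb$. Set $y_0=-\infty$ and $y_1=r_1$. For $m\ge2$, compute at time $r_m$

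$$y_m=\min\{y\ge r_m:\ b\,\Gamma((y-y_{m-1})/b)\le y-r_m\}.$$

*Step 2:* (speed requests) For each $m\ge1$ and each stage $j$, let $\ell=\min(b\sigma_j,\Delta y_m)$. Request speed $b/\ell$ on the interval of length $\ell$ ending at

$$t_{m,j}=y_m+3b\Lambda_{j-1}+b\sigma_j.$$

*Step 3:* (service) A nonempty stage $j$ preemptively serves its lowest class, in order of arrival within the class. Its speed is the maximum of $1/\sigma_j$ and all currently active requests.

No request starts before the time $r_m$ at which it is issued, so the algorithm is causal.

**Lemma 5:** Fix $k$. Let $V_j(t)$ be the total size of the jobs of classes at most $k$ that have left stage $j$ by time $t$ under Algorithm 2. Then, for $j=0,\dots,M$ and every $m\ge1$ for which $r_m$ exists,

$$V_j(y_m+3b\Lambda_j)\ge mb.$$

*Proof:* (By induction) The case $j=0$ follows from $y_m\ge r_m$. Assume the claim for $j-1$. Let $U(t)$ be the work done by stage $j$ on classes at most $k$ up to time $t$.

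We first show $U(t_{m,j})\ge mb$ by induction on $m$. For $m\ge2$, the $m$th request starts no earlier than $t_{m-1,j}$. Hence $U\ge(m-1)b$ at its start, and this is trivially true for $m=1$. The request also starts no earlier than $y_m+3b\Lambda_{j-1}$, so $V_{j-1}\ge mb$ throughout it. While $U<mb$, the stage therefore has work of classes at most $k$ and serves it at speed at least $b/\ell$. Thus $U(t_{m,j})\ge mb$.

Now consider the next $2b\sigma_j$ time units, which end at $y_m+3b\Lambda_j$. If at some moment the stage holds no job of class at most $k$, then $V_j=U\ge mb$ at that moment. Otherwise, $U$ grows by at least $2b$. At most one job of each class is partly served at the stage, so $U-V_j\le\sum_{l=0}^k2^l<2b$. Again $V_j\ge mb$. ∎

**Theorem 4:** For $\phi(t)=t$ and stage-independent sizes in $[1,\rho]$, Algorithm 2 is $10(1+\lceil\log_2\rho\rceil)$-competitive on every flow shop.

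*Proof:* Fix a class $k$ and a general schedule $\pi$. Let $e_m$ be the first time at which the jobs of classes at most $k$ that have departed under $\pi$ have total size at least $mb$. Each such job has size at most $b$. Hence the number of $m$ with $r_m\le t<e_m$ is at most the number of jobs present under $\pi$ at time $t$. Integration gives $\sum_m(e_m-r_m)\le\Phi(\pi)$.

Apply Lemma 2 to these jobs and the intervals $[r_m,e_m]$. Then apply Lemma 3 with arrival times $r_m$, the function $b\Gamma(\cdot/b)$, zero in place of $L$, and $\psi(t)=t^+$. We obtain $z_m\le e_m$ with $\sum_m(y_m-z_m)^+\le\Theta(\pi)$. Since $\pi$ is arbitrary,

$$\sum_m(y_m-r_m)\le J^*. \tag{15}$$

Let $n(t)$ be the number of $m$ with $r_m\le t<y_m+3bL$. By Lemma 5, $V_0(t)-V_M(t)<(n(t)+1)b$. Jobs of class $k$ are larger than $b/2$, so at most $2n(t)+1$ of them are present.

Whenever the system is nonempty, some stage is working. Stage $j$ works for at most $\sigma_jW$ time units, so the system is nonempty for at most $LW$ time units. There are at most $W/b$ indices $m$. The total system time of class $k$ is therefore at most

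$$LW+2\sum_m(y_m-r_m+3bL)\le2J^*+7LW.$$

The service cost at nominal speeds is $GW$. While a given request determines the speed of stage $j$, the stage does at most $b$ units of work. The extra cost per unit is zero for $m=1$ and $\gamma_j(\Delta y_m/b)$ for $m\ge2$. By Step 1 and (15), the requests of class $k$ add at most

$$\sum_{m\ge2}b\,\Gamma(\Delta y_m/b)\le J^*.$$

Summing over the classes and using (14),

$$J\le Q(3J^*+7LW)+GW\le10QJ^*.\qquad∎$$

The last theorem shows that the logarithm cannot be removed.

**Theorem 5:** Let $\phi(t)=t$, and allow stage-independent sizes in $[1,\rho]$. If $1\le R<\frac12(1+\lfloor\log_4\rho\rfloor)$, there is a two-stage flow shop on which no randomized causal controller is $R$-competitive.

*Proof:* Put $n=\lfloor\log_4\rho\rfloor$, and choose $\varepsilon>0$ with $2R<(1-\varepsilon)(n+1)$. Let $\theta_1(s)=c(1-s)^+$ for $s\ge1/\rho$, and let $\theta_2(s)=0$ for $s\ge1$. Both are infinite elsewhere. At speed $v\le\rho$, stage 1 pays $c(v-1)^+$ per unit time.

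For $l=0,\dots,n-1$, release a job of size $p_l=4^{n-l}$ at time $t_l$, where $t_0=0$ and $t_{l+1}=t_l+p_l$. Serving these jobs at unit speed has a cost $B$ that does not depend on $c$. Set $c=RB/\varepsilon$, and suppose that a controller is $R$-competitive. By Markov's inequality, with probability at least $1-\varepsilon$ its speed $v_1$ at stage 1 satisfies

$$\int_0^{t_n}(v_1(t)-1)^+\,dt\le1.$$

On this event, job $l$ does not leave stage 1 before $t_{l+1}-1$. By time $t_n$, it has received at most $t_n-t_{l+1}+1=(p_l-1)/3$ units of work at stage 2. Hence each of the $n$ jobs still needs at least one unit there.

Now append $N$ jobs of unit size at times $t_n,t_n+1,\dots,t_n+N-1$. The actions before $t_n$ are unchanged. On the same event, at most $\lfloor t-t_n\rfloor$ jobs have departed by time $t\ge t_n$. At least $n+1$ jobs are therefore present throughout $[t_n,t_n+N)$, and

$$\mathbb E[J]\ge(1-\varepsilon)(n+1)N.$$

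With full information, each job $l<n$ can pass stage 1 at speed $\rho$ and occupy stage 2 during $[t_l+1,t_{l+1}+1]$. Each unit job then passes both stages at unit speed without waiting. Thus $J^*\le2N+B'$, where $B'$ does not depend on $N$. Letting $N\to\infty$ contradicts the choice of $\varepsilon$. ∎

## IV. NUMERICAL EXAMPLE

*Example 1:* We use the instance of [1], which has $M=4$, $N=10$, and $\phi(t)=10t^2$. The service costs are $\theta_j(s)=\beta_j/s$ with $\beta=[10,5,20,10]$, and the minimum service times are $S=[0.20,0.20,0.30,0.35]$. Here $K=4$, so Theorem 1 guarantees a factor of 7 for all arrival sequences.

With $\delta=1$, (4) gives $\sigma\approx[0.495,0.350,0.700,0.495]$, $L\approx2.040$, and $G\approx83.25$. Table I lists the departure times produced by Algorithm 1. Its last row is the full-information solution reported in [1].

**TABLE I. Departure times**

| Job | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
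|---|---|---|---|---|---|---|---|---|---|---|
| Arrival | 0.0 | 2.3 | 2.4 | 4.9 | 5.0 | 5.5 | 9.0 | 9.5 | 11.0 | 13.0 |
| Stage 1 | 0.495 | 2.795 | 3.495 | 5.395 | 6.095 | 6.590 | 9.495 | 10.195 | 11.495 | 13.495 |
| Stage 2 | 0.845 | 3.145 | 3.845 | 5.745 | 6.445 | 6.940 | 9.845 | 10.545 | 11.845 | 13.845 |
| Stage 3 | 1.545 | 3.845 | 4.340 | 6.445 | 6.940 | 7.409 | 10.545 | 11.151 | 12.545 | 14.545 |
| Stage 4 | 2.040 | 4.340 | 4.809 | 6.940 | 7.409 | 7.884 | 11.040 | 11.646 | 13.040 | 15.040 |
| Stage 4 in [1] | 2.040 | 4.119 | 4.716 | 6.575 | 7.102 | 7.752 | 10.940 | 11.608 | 13.040 | 15.040 |

The causal schedule costs about 1328.9, against the optimal cost of 1290.15 reported in [1]. The loss is about 3%. The full-information solution hurries jobs 2, 4, and 7 ahead of the arrivals that follow them. Algorithm 1 serves those jobs nominally and adjusts only their successors.

## V. CONCLUSION

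For identical jobs, the worst-case price of unknown arrival times lies between $K$ and $2K-1$, where $K$ is the doubling constant of the completion cost. The upper bound does not depend on the number of stages, their convex service costs, or their minimum service times. On a serial line, it is attained without look-ahead and without buffers between stages. The lower bound holds for every fixed look-ahead window. For linear completion costs, preemptive service, and stage-independent sizes in $[1,\rho]$, the price is of order $1+\log\rho$.

The exact value of $R(\phi)$ in $[K,2K-1]$ is not determined here. The lower bounds are worst cases over flow shops, so a particular shop may admit a smaller factor.
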